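# Normal or as discrete as possible: minimax estimation of a normal mean under infinitely many constraints on the even moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of a normal mean under squared error when the prior is restricted by upper and lower bounds on its even moments, with infinitely many finite upper bounds. For finitely many upper bounds, Feldman (1991) proved that the least favorable distribution is normal, or discrete with no accumulation point. We determine exactly how far this alternative extends.

It can fail for every infinite set of constrained orders, however sparse, but it fails only when the constraints leave no choice. If the least favorable distribution is not normal and its support accumulates at a point $a\ge0$, then every symmetric prior in the class has the same accumulation point and agrees with it outside $[-a,a]$. Hence a nonnormal least favorable distribution is discrete, or finitely supported, as soon as one prior in the class is. No growth condition is placed on the bounds, and they may be equalities.

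*Key words and phrases.* Minimax risk, least favorable distribution, moment constraints, moment problem, Müntz polynomials.

## 1. Introduction

We observe $X=\theta+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $\theta$. For an estimator $\delta$ and a prior $\tau$, write

$$R(\theta,\delta)=E[(\delta(X)-\theta)^2\mid\theta],\qquad r(\tau,\delta)=E_\tau R(\theta,\delta).$$

The prior is known only to lie in

$$P=\{\tau:\ l_n\le E_\tau\theta^{2n}\le m_n,\ n=1,2,\dots\},\qquad 0\le l_n\le m_n\le\infty .$$

**Throughout, $P$ is nonempty and infinitely many $m_n$ are finite.** By Lyapunov's inequality, we may then make all $m_n$ finite without changing $P$. Classes of this kind express, for example, a sub-Gaussian moment condition, or knowledge of all even moments up to a relative error.

Let $\delta_\tau$ be the Bayes estimator for $\tau$. We seek $\tau^*\in P$ such that, with $\delta^*=\delta_{\tau^*}$,

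$$r(\tau^*,\delta^*)=\inf_\delta\sup_{\tau\in P}r(\tau,\delta).$$

The question is when $\tau^*$ is normal or has a support without accumulation points, as in Feldman (1991). If $\tau^*$ is not normal, an obvious necessary condition is that $P$ contain some prior with such a support. Theorem 1 shows that this condition is also sufficient, and it describes $\tau^*$ when the condition fails. Theorem 2 gives examples of failure.

## 2. Background

Let $\phi$ be the standard normal density, let $\tau$ have finite variance, and put $h=\tau*\phi$. Then $\delta_\tau(x)=x+h'(x)/h(x)$ and $r(\tau,\delta_\tau)=1-\int h'^2/h$ [Brown (1971)]. In particular, $\delta_\tau$ determines $\tau$. Stein's (1981) identity gives

$$R(\cdot,\delta_\tau)=V*\phi,\qquad V=1+2h''/h-(h'/h)^2. \tag{2.1}$$

Chebyshev's association inequality, used as in Feldman (1991), gives $E[(\theta-x)^2\mid X=x]\le E_\tau(\theta-x)^2$. Hence $|V(x)|\le C(1+x^2)$. Both $h$ and the risk extend to entire functions, with

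$$|h(x+iy)|\le e^{y^2/2},\qquad |R(x+iy,\delta_\tau)|\le C(1+x^2)e^{y^2/2}. \tag{2.2}$$

Ghosh (1964) showed that the least favorable distribution for a bounded mean is finitely supported. Lower bounds on its number of atoms are given by Barletta and Dytso (2026). Other restrictions on the prior were studied by Bickel and Collins (1983) and Donoho and Johnstone (1994). In the parallel problem of channel capacity, Fahs and Abou-Faycal (2018) obtain finite support under an analytic superquadratic cost. The closest work is Feldman (1991). It treats finitely many upper bounds on even moments and states a version for finitely many two-sided bounds.

With finitely many moment constraints, the minimax risk function agrees on the support of $\tau^*$ with a polynomial whose coefficients are Lagrange multipliers. An accumulation point then makes the risk itself a polynomial. Both steps break down for $P$. There is no constraint qualification to supply multipliers, and identifying the risk with a power series is no restriction, since every risk function in (2.1) is one.

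We replace the first step by an inequality for the coefficients of a polynomial (Lemma 2). It is related to two classical results. Limits of a nondense system of powers are analytic, on an interval [Clarkson and Erdős (1943)] and on a set of positive measure [Borwein and Erdélyi (1997)]. M. Riesz proved a similar statement for an indeterminate moment problem [see Akhiezer (1965)]. Our inequality holds for arbitrary measures and does not require any moment to vanish. To our knowledge it is new. The positivity of exponential B-splines, which its proof uses, is classical [see Karlin (1968)].

We replace the second step by a count of sign changes among the multipliers. The product and the estimates in Lemma 3(b,c) follow the method of Fuchs (1946).

Besides standard facts, we use two results from function theory.

**(AH)** [Ahlfors and Heins (1949).] Let $g\not\equiv0$ be analytic in $\operatorname{Re}z>0$, and suppose that $\beta=\sup\log|g(z)|/\operatorname{Re}z$ is finite. Then $s^{-1}\log|g(se^{i\alpha})|\to\beta\cos\alpha$ as $s\to\infty$, for almost every $\alpha\in(-\pi/2,\pi/2)$.

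**(N)** [Nevanlinna; see Hayman (1964).] Write $m(s,g)$ for the mean of $\log^+|g|$ on $|z|=s$. If $g\not\equiv0$ is entire of finite order, then $m(s,g^{(j)}/g)=O(\log s)$ for each $j$. An entire function $g$ with $m(s,g)=O(\log s)$ is a polynomial.

## 3. The main theorems

For a real polynomial $p(t)=\sum c_nt^n$, define

$$H(p)=c_0+\sum_{n\ge1}\max(c_nl_n,\ c_nm_n).$$

For $\tau\in P$, the inequality $E_\tau p(\theta^2)\le H(p)$ holds term by term. We count the point mass at $0$ as a normal distribution.

**LEMMA 1.** *A unique $\tau^*\in P$ maximizes $r(\tau,\delta_\tau)$, and it is symmetric. Put $R(\theta)=R(\theta,\delta^*)$ and $v=r(\tau^*,\delta^*)\le1$. Then $r(\tau,\delta^*)\le v$ for all $\tau\in P$, so $\delta^*$ is minimax. There are polynomials $p_j$ such that*

$$p_j(\theta^2)\ge R(\theta)\ \text{ for all real }\theta,\qquad H(p_j)\le v+1/j. \tag{3.1}$$

**PROOF.** Every power of $\theta$ is uniformly integrable over $P$, so $P$ is weakly compact. The Bayes risk $1-\int h'^2/h$ is upper semicontinuous by Fatou's lemma. Thus a maximizer $\tau^*$ exists.

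Given $\tau\in P$ and $0<s<1$, let $\delta_s$ be Bayes for $(1-s)\tau^*+s\tau$. Then

$$v\ge(1-s)r(\tau^*,\delta_s)+s\,r(\tau,\delta_s)\ge(1-s)v+s\,r(\tau,\delta_s).$$

As $s\to0$, $\delta_s\to\delta^*$ pointwise, and Fatou's lemma gives $r(\tau,\delta^*)\le v$. So $\delta^*$ is Bayes for every maximizer. This proves uniqueness, and hence symmetry.

On the even continuous functions of polynomial growth, define

$$\Phi(f)=\inf\{H(p):\ p(\theta^2)\ge f(\theta)\text{ for all }\theta\}.$$

This functional is sublinear, and $E_{\tau^*}f\le\Phi(f)<\infty$. By the Hahn–Banach theorem, there is a linear $L\le\Phi$ with $L(R)=\Phi(R)$. It is positive and satisfies $L(1)=1$ and $l_n\le L(\theta^{2n})\le m_n$.

By the Riesz theorem, a symmetric measure $\tau$ represents $L$ on functions of compact support. It represents $L$ on every $f$, because $f=o(\theta^{2n})$ at infinity for some $n$. Thus $\tau\in P$ and $\Phi(R)=E_\tau R\le v$, which gives (3.1). □

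**THEOREM 1.** *Suppose that $\tau^*$ is not normal, and let $\tau$ be any symmetric member of $P$.*

*(i) If $a\ge0$ is an accumulation point of the support of $\tau^*$, then $\tau=\tau^*$ outside $[-a,a]$.*

*(ii) Every accumulation point of the support of $\tau^*$ is an accumulation point of the support of $\tau$.*

*(iii) If the support of $\tau^*$ is unbounded, so is the support of $\tau$.*

**COROLLARY.** *A nonnormal $\tau^*$ has any one of the following properties if and only if some member of $P$ has it: finite support; bounded support; support without accumulation points; being discrete (purely atomic); being singular with respect to Lebesgue measure.*

The proof uses two lemmas about a finite signed measure $\sigma\ne0$ on $(0,\infty)$ for which $|\sigma|$ has all moments. Put

$$M(z)=\int t^z\,d\sigma(t)\quad(\operatorname{Re}z\ge0),\qquad B_n=\sup_{y\in\mathbb R}|M(n+iy)|e^{-\pi|y|}.$$

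Let $b\in(0,\infty]$ be the supremum of the support of $\sigma$. By uniqueness of Fourier transforms, $B_n>0$ for all $n\ge0$.

**LEMMA 2.** *For every real polynomial $p(t)=\sum c_nt^n$, every integer $k\ge0$ and every real $y$,*

$$|c_kM(k+iy)|\le\frac{\sinh\pi y}{\pi y}\Big[\int|p|\,d|\sigma|+\sum_{n\ne k}|c_nM(n)|\Big]. \tag{3.2}$$

**PROOF.** We first prove a fact about exponential sums. Let $J$ be a set of $m$ integers with $k\notin J$. Let $g(z)$ be a real linear combination of at most $m+1$ functions $e^{sz}$, $s\in\mathbb R$, and suppose that $g$ vanishes on $J$. Then

$$|g(k+iy)|\le\frac{\sinh\pi y}{\pi y}\,|g(k)|. \tag{3.3}$$

Indeed, $g(z)=\int e^{sz}d\nu(s)$, where $\nu$ has compact support and at most $m$ sign changes. For $n\in J$, put $T(s)=\int_{(s,\infty)}e^{nw}d\nu(w)$. This function has compact support and at most $m+1$ monotone pieces, so it has at most $m-1$ sign changes. Moreover,

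$$\frac{g(z)}{z-n}=\int e^{sz}e^{-ns}T(s)\,ds.$$

After $m$ such steps, $g(z)/\prod_{n\in J}(z-n)$ is the Laplace transform of a measure of one sign. Its modulus on the line $\operatorname{Re}z=k$ is therefore largest at $z=k$. Now (3.3) follows from

$$\prod_{n\in J}\Big|\frac{k+iy-n}{k-n}\Big|\le\prod_{j\ge1}\Big(1+\frac{y^2}{j^2}\Big)=\frac{\sinh\pi y}{\pi y}.$$

It suffices to prove (3.2) for finitely supported $\sigma$. For the general case, take the images of $\sigma$ under maps $f_j$ of finite range with $0<f_j(t)\le1+t$ and $f_j(t)\to t$, and use dominated convergence.

We may assume that $c_k=1$. Among polynomials of degree at most $\deg p$ with $c_k=1$, the bracket in (3.2) is nonnegative and piecewise linear, so it attains its minimum. It is enough to treat one minimizer. Choose $p$ to be a minimizer for which as many as possible of the numbers $c_n$ and $p(t)$, $t\in\operatorname{supp}\sigma$, are zero. Let $J=\{n\ne k:c_n\ne0\}$ and $m=|J|$.

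We claim that $p$ has at least $m$ distinct zeros $t_1,\dots,t_m$ in $\operatorname{supp}\sigma$. Otherwise some real polynomial $q\ne0$ with exponents in $J$ vanishes at all the zeros of $p$ in $\operatorname{supp}\sigma$. The bracket at $p+sq$ is affine in $s$ on the largest interval around $0$ in which no further one of the listed numbers vanishes. By minimality it is constant there. This interval has a finite endpoint, which gives a minimizer with more zeros. This contradiction proves the claim.

By Descartes' rule of signs, the matrix $(t_i^n)_{i\le m,\,n\in J}$ is invertible. So for each complex $z$ there is a unique function

$$e_z(t)=t^z+\sum_{n\in J}a_n(z)t^n$$

that vanishes at $t_1,\dots,t_m$. Uniqueness gives $e_k=p$, and $e_n\equiv0$ for $n\in J$.

For fixed $t>0$, the function $z\mapsto e_z(t)$ is a real combination of $t^z,t_1^z,\dots,t_m^z$ that vanishes on $J$. Likewise $a_n(z)$ is a real combination of $t_1^z,\dots,t_m^z$ that vanishes on $J\setminus\{n\}$. By (3.3),

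$$|e_{k+iy}(t)|\le\frac{\sinh\pi y}{\pi y}|p(t)|,\qquad |a_n(k+iy)|\le\frac{\sinh\pi y}{\pi y}|c_n|.$$

Inserting these bounds in $M(z)=\int e_z\,d\sigma-\sum_{n\in J}a_n(z)M(n)$ proves (3.2). □

**LEMMA 3.** *Let $z_1\le z_2\le\cdots$ be a list, possibly finite or empty, of real zeros of $M$. Assume that $z_i\ge i$ and that no zero is listed more often than its multiplicity. Put $\Psi(s)=\exp\big(2\sum_{z_i\le s}1/z_i\big)$. Then:*

*(a) $\liminf B_n^{1/n}\ge b$.*

*(b) $\liminf B_n^{1/n}/\Psi(n)>0$.*

*(c) If $\int e^{\eta t}d|\sigma|(t)<\infty$ for some $\eta>0$, then $\Psi(n)=o(n)$.*

**PROOF.** Write $z=u+iy$ and $N=\max\{1,|\sigma|(0,\infty)\}$. Define

$$K_n(z)=\prod_{z_i\le n/2}\frac{z_i-z}{z_i+z},\qquad G(z)=\prod_i\frac{z_i-z}{z_i+z}\,e^{2z/z_i}.$$

The second product converges locally uniformly in $u\ge0$, and $K_n(z)\Psi(n/2)^z\to G(z)$.

The function

$$\frac{M(z)}{K_n(z)}\,\big(\sqrt3\,B_n^{1/n}\big)^{-z}\exp(z^3/n^2-2z)$$

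is bounded and continuous on the strip $0\le u\le n$, and analytic inside. On $u=0$ its modulus is at most $N$. On $u=n$ its modulus is at most $1$, because there $|K_n|\ge3^{-n/2}$ and

$$\operatorname{Re}(z^3/n^2-2z)=-n-3y^2/n\le-\pi|y|.$$

By the Phragmén–Lindelöf principle, it is bounded by $N$ in the whole strip.

Let $\ell=\liminf B_n^{1/n}/\Psi(n)$, and note that $\Psi(n)\le e^4\Psi(n/2)$. If $\ell<\infty$, passing to the limit along a subsequence gives

$$|M(z)|\le N|G(z)|\,(\sqrt3\,e^6\ell)^u,\qquad u>0. \tag{3.4}$$

Since $M\not\equiv0$, this proves (b). It also shows that (AH) applies to $M/(NG)$ whenever $\ell<\infty$. Let $\beta$ denote the corresponding constant.

For (a), use the empty list, so that $G=\Psi=1$. We may assume that $\ell<\infty$. Then $|M(z)|\le Ne^{\beta u}$, and the Paley–Wiener theorem in the variable $\log t$ gives $b\le e^\beta$. By (AH), for almost every $\alpha\in(0,\pi/2)$,

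$$n^{-1}\log|M(n+in\tan\alpha)|\to\beta .$$

Thus $\ell\ge e^{\beta-\pi\tan\alpha}$. Letting $\alpha\to0$ proves (a).

For (c), the hypothesis gives $|M(z)|\le C(u/\eta)^u$. Suppose that $\Psi(n)\ge cn$ for some $c>0$ and infinitely many $n$. Then $\ell<\infty$. Take $z=ne^{i\alpha}$ with $\pi/3<\alpha<\pi/2$. For $s>0$,

$$\log\Big|\frac{s-z}{s+z}\Big|=-\frac12\log\Big(1+\frac{4su}{|s-z|^2}\Big)\ge-\frac{2su}{s^2-sn+n^2}.$$

So the logarithm of the modulus of the $i$th factor of $G$ is at least $2u(1/z_i-1/n)$ if $z_i\le n$, and at least $-8un/(3z_i^2)$ if $z_i>n$. There are at most $n$ factors of the first kind, and $\sum_{z_i>n}z_i^{-2}\le2/n$. Hence

$$\log|G(z)|\ge u(\log\Psi(n)-8).$$

For those $n$ with $\Psi(n)\ge cn$, we obtain

$$\log|M(z)/G(z)|\le\log C+u\,[\log\cos\alpha+8-\log(c\eta)].$$

By (AH), $\beta\le\log\cos\alpha+8-\log(c\eta)$ for almost every such $\alpha$. This is impossible as $\alpha\to\pi/2$. □

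We also need an elementary observation:

$$\text{if }\sigma\ge0\text{ on }(b',b)\text{ for some }b'<b,\text{ then }M(n)\text{ is nonzero and of one sign for large }n. \tag{3.5}$$

If $b<\infty$ and $\sigma\{b\}\ne0$, this holds because $M(n)/b^n\to\sigma\{b\}$. Otherwise $\sigma$ is nonnegative and nonzero on $(b',\infty)$. This part dominates, and $M(n)>0$ for large $n$.

**PROOF OF THEOREM 1.** We may assume that $\tau\ne\tau^*$. Let $\sigma$ be the law of $\theta^2$ under $\tau^*$ minus its law under $\tau$, restricted to $(0,\infty)$. Then $\sigma\ne0$. Define $M$, $B_n$ and $b$ as above.

*Step 1: Multipliers exist.* We construct a power series $\Lambda(t)=\sum c_nt^n$, convergent for $|t|<b$, such that

$$|c_n|\le4/B_n\quad(n\ge0),\qquad c_nM(n)\ge0\quad(n\ge1), \tag{3.6}$$

$$\Lambda(\theta^2)\ge R(\theta)\ \text{ for }\theta^2<b,\ \text{ with equality if also }\theta\in\operatorname{supp}\tau^*. \tag{3.7}$$

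Let $p_j(t)=\sum c_{jn}t^n$ satisfy (3.1). Since $p_j\ge0$ on $[0,\infty)$ and $|M(0)|\le\tau^*\{0\}+\tau\{0\}$,

$$\int p_j\,d|\sigma|+|c_{j0}M(0)|\le E_{\tau^*}p_j(\theta^2)+E_\tau p_j(\theta^2).$$

Comparing term by term with $H$ gives

$$\sum_{n\ge1}|c_{jn}M(n)|\le[H(p_j)-E_{\tau^*}p_j(\theta^2)]+[H(p_j)-E_\tau p_j(\theta^2)].$$

The two right sides add up to $2H(p_j)\le4$. Lemma 2 therefore gives $|c_{jn}|\le4/B_n$. By Lemma 3(a), a subsequence of the $p_j$ converges locally uniformly in $|t|<b$. Call the limit $\Lambda$.

By (3.1),

$$v=E_{\tau^*}R\le E_{\tau^*}p_j(\theta^2)\le H(p_j)\le v+1/j.$$

So the nonnegative functions $p_j(\theta^2)-R(\theta)$ tend to zero in $L_1(\tau^*)$, which proves (3.7). Also, for $n\ge1$,

$$-c_{jn}M(n)\le\max(c_{jn}l_n,c_{jn}m_n)-c_{jn}E_{\tau^*}\theta^{2n}\le1/j.$$

This proves (3.6).

*Step 2: No function $Q(\theta)=q_0+q_1\theta^2$ satisfies $Q\ge R$ with equality on $\operatorname{supp}\tau^*$.* Suppose that one does. Let $\gamma$ be the centered normal law with the same variance as $\tau^*$. Since $\delta_\gamma$ is linear,

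$$r(\gamma,\delta^*)\le E_\gamma Q=E_{\tau^*}Q=v\le r(\tau^*,\delta_\gamma)=r(\gamma,\delta_\gamma).$$

Thus $\delta^*$ is Bayes for $\gamma$, and $\tau^*=\gamma$, contrary to assumption.

*Step 3: $\Lambda(\theta^2)$ is not the Taylor series of $R$.* Suppose that $R(\theta)=\sum c_n\theta^{2n}$, and put

$$R_1(\theta)=\frac{R(\theta)-c_0-c_1\theta^2}{\theta^4}.$$

This function is entire, and it is not identically zero by Step 2. By (2.2),

$$|R_1(x+iy)|\le Ce^{y^2/2}/(1+x^2).$$

Its Fourier transform $\widehat R_1(\omega)=\int R_1(x)e^{i\omega x}dx$ is real and even. Moving the contour to $y=\omega$ shows that $|\widehat R_1(\omega)|\le Ce^{-\omega^2/2}$. Define

$$A(z)=\int_0^\infty\omega^{2z}\widehat R_1(\omega)\,d\omega .$$

In the variable $t=\omega^2$, this is the transform of a nonzero signed measure to which Lemma 3(c) applies. Fourier inversion gives

$$c_{k+2}=\frac{(-1)^kA(k)}{\pi(2k)!}.$$

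By (3.6), the function $D(z)=A(z-2)M(z)$ therefore satisfies $(-1)^nD(n)\ge0$ for $n\ge3$.

For $\eta>0$, the function $D(z)+\eta\cos\pi z$ has a zero in each interval $(n,n+1)$, $n\ge3$. Letting $\eta\to0$ along a diagonal subsequence, we obtain zeros $\zeta_n\in[n,n+1]$ of $D$. If two of them coincide, that zero is multiple, by Rolle's theorem.

Assign each $\zeta_n$ to one of the two factors of $D$, respecting multiplicities. Subtract $2$ from those assigned to $A$. This gives lists of zeros of $A$ and of $M$ that satisfy the hypothesis of Lemma 3. The corresponding functions satisfy

$$\Psi_A(n)\Psi_M(n)\ge\exp\Big(2\sum_{j=4}^n\frac1j\Big)\ge cn^2$$

for some $c>0$. Lemma 3(c) gives $\Psi_A(n)=o(n)$, so $\Psi_M(n)/n\to\infty$. Lemma 3(b) and (3.6) now give $n|c_n|^{1/n}\to0$. Consequently,

$$|R(z)|\le C_\eta e^{\eta|z|^2}\qquad\text{for every }\eta>0.$$

Let $Z,Z'$ be independent standard normal variables. Then $W(z)=ER(z+iZ)$ is entire and obeys bounds of the same form. By the mean value property,

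$$(W*\phi)(\theta)=ER(\theta+Z'+iZ)=R(\theta).$$

By completeness of the normal family, $W$ agrees on the real line with the function $V$ of (2.1) for $\tau^*$. Hence

$$W=1+2h''/h-(h'/h)^2$$

as meromorphic functions. Since $h$ has finite order, (N) gives $m(s,W)=O(\log s)$. As $W$ is entire, it is a polynomial. Then $R$ is a polynomial too. It is even, and its degree is at most $2$ by (2.2). This contradicts Step 2.

*Step 4: Conclusion.* Let $a\ge0$ be an accumulation point of $\operatorname{supp}\tau^*$. If $a^2<b$, then (3.7) and the identity theorem contradict Step 3. So $b\le a^2$, which is (i).

For (ii), it suffices by symmetry to consider $a\ge0$. Since $b>0$, we have $a>0$. Suppose that $a$ is not an accumulation point of $\operatorname{supp}\tau$. By (i), the support of $\tau^*$ accumulates at $a$ from the left. Thus $b=a^2$ and (3.5) applies. By (3.6), the $c_n$ are all nonnegative, or all nonpositive, from some $n_0$ on. We can therefore write

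$$\pm[\Lambda(t)-R(\sqrt t)]=\Lambda_+(t)-F(t),\qquad\Lambda_+(t)=\sum_{n\ge n_0}|c_n|t^n,$$

where $F$ is entire.

By (3.7), this difference has a sequence of zeros increasing to $b$. By Rolle's theorem, so does each of its derivatives. Each $\Lambda_+^{(j)}$ is monotone on $(0,b)$, so $\Lambda_+^{(j)}(b-)=F^{(j)}(b)$. Rearranging nonnegative terms, as in the proof of Pringsheim's theorem, we get

$$\sum_{n\ge n_0}|c_n|(b+s)^n=\sum_{j\ge0}\frac{F^{(j)}(b)}{j!}s^j=F(b+s),\qquad s>0.$$

Hence $\Lambda_+$ is entire and equals $F$. This contradicts Step 3 and proves (ii).

For (iii), suppose that $\tau$ has bounded support and $\tau^*$ does not. Then $b=\infty$, and $M(n)>0$ for large $n$. So $c_n\ge0$ for large $n$. By (3.7) and (2.2), $\Lambda(t)=O(t)$ along a sequence $t\to\infty$. It follows that $\Lambda$ is a polynomial of degree at most $1$. This contradicts Step 2. □

**PROOF OF THE COROLLARY.** Symmetrization preserves membership in $P$ and each of the listed properties. The first three cases follow from (ii) and (iii).

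For the last two, we may assume that $\operatorname{supp}\tau^*$ has accumulation points. Let $a$ be the smallest nonnegative one. The part of the support in $[-a,a]$ is countable. Outside this interval, $\tau^*$ agrees with every symmetric member of $P$, by (i). □

**REMARKS.** (a) If there are only upper bounds, then $P$ contains the point mass at $0$. So $\tau^*$ is normal or finitely supported, whatever the sequence $m_n$.

(b) Let $\tau_0$ be a symmetric law with all moments and unbounded support. Suppose that every even moment is required to match that of $\tau_0$ within a relative error $\eta\in(0,1)$. Then $P$ contains $\tau_0$ and its mixture with weight $\eta$ on the point $0$. These two laws differ outside every bounded interval. By (i), $\tau^*$ is normal or its support has no accumulation point.

(c) Suppose that all even moments are specified exactly but do not determine the law of $|\theta|$, as when $|\theta|$ is lognormal. By the Weierstrass theorem, two distinct symmetric solutions differ outside every bounded interval. No solution is normal, since a normal law is determined by its moments. Thus the least favorable solution is always discrete, with no accumulation point.

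(d) Additional bounds on odd moments do not change $\tau^*$ if they allow the value $0$. For general odd constraints, the analogue of (i) is false. Let $f$ be a positive continuous density on $[-1,1]$ that is not even. Prescribe all its odd moments and require $E\theta^{2n}\le1$ for all $n$. Every prior in this class dominates $(f(\theta)-f(-\theta))^+d\theta$, so its support contains an interval. Yet the class contains $f+g$ for every uniformly small even function $g$ on $[-1,1]$ with integral zero.

Our second theorem shows that the exceptions left open by Theorem 1 do occur. Part (b) also shows that the interval in Theorem 1(i) cannot be reduced.

**THEOREM 2.** *(a) Let $0<\eta<1$, $l_n=(1-\eta)/(2n+1)$ and $m_n=1/(2n+1)$. Then $\tau^*$ is discrete, and its support accumulates exactly at $\pm1$.*

*(b) Let $\tau_0$ be any symmetric law with bounded support, and let $a>0$. Under the constraints*

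$$|E_\tau\theta^{2n}-E_{\tau_0}\theta^{2n}|\le a^{2n},\qquad n\ge1,$$

*the symmetric members of $P$ are exactly the symmetric laws that agree with $\tau_0$ outside $[-a,a]$. In particular, $\tau^*$ agrees with $\tau_0$ there.*

*(c) For every infinite set $S$ of positive integers, the moments $E\theta^{2n}$, $n\in S$, can be prescribed, with no other constraint, so that $\tau^*$ has no atoms and has support $[-1,1]$.*

**PROOF.** (a) The upper bounds force every member of $P$ to be carried by $(-1,1)$. The lower bounds force the support of $|\theta|$ to reach $1$. So $\tau^*$ is not normal, and its support accumulates at $\pm1$.

The class contains the uniform law on $[-1,1]$ and its mixture with weight $\eta$ on $0$. These differ outside $[-a,a]$ for every $0\le a<1$. By Theorem 1(i), there is no other accumulation point.

(b) A law that agrees with $\tau_0$ outside $[-a,a]$ clearly satisfies the constraints. Conversely, every $\tau\in P$ has bounded support. Let $\sigma$ be the difference of the laws of $\theta^2$ under $\tau$ and $\tau_0$. For large $|z|$,

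$$\int\frac{d\sigma(t)}{z-t}=\sum_{n\ge1}z^{-n-1}\int t^n\,d\sigma(t).$$

The series converges for $|z|>a^2$. By Stieltjes inversion, $\sigma$ vanishes on $(a^2,\infty)$.

(c) Let $\mathcal M$ be the set of laws on $[0,1]$, with a metric $d$ for weak convergence. It is compact. For $\mu\in\mathcal M$, let $\mathcal F(\mu)$ be the set of laws on $[0,\infty)$ that have the same moments as $\mu$ of all orders in $S$. These moments are at most $1$ and $S$ is infinite, so $\mathcal F(\mu)\subset\mathcal M$. By compactness, each set

$$\{\mu:\ d(\mu,\nu)\ge1/j\text{ for some }\nu\in\mathcal F(\mu)\}$$

is closed. By (3.5), it contains no finitely supported law. It is therefore nowhere dense.

The set of laws with an atom of mass at least $1/j$ is closed. So is the set of laws vanishing on a given open subinterval of $[0,1]$ with rational endpoints. Neither set contains a law with a positive density, so both are nowhere dense.

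By Baire's theorem, some $\mu\in\mathcal M$ has no atoms, has support $[0,1]$, and satisfies $\mathcal F(\mu)=\{\mu\}$. Prescribe $E\theta^{2n}=\int t^n\,d\mu$ for $n\in S$. Then $\tau^*$ is the symmetric law under which $\theta^2\sim\mu$. □

In (c), the class has only one symmetric member. By Theorem 1(i), this is unavoidable whenever the support of a nonnormal $\tau^*$ accumulates at the origin.
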